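# Hölder continuity or jumps: a dichotomy for the value-at-risk of independent risk factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion showed that the value-at-risk is not locally Hölder continuous in total variation at any continuous distribution. We extend this theorem to a complete classification for locally Lipschitz functions of $n\ge1$ independent random vectors. The laws of the vectors are arbitrary, and they are perturbed in total variation while independence is kept. Either discontinuities of the value-at-risk accumulate at the given model, or a local Hölder estimate with an explicit rate holds. A condition on the couplings of the $n$ laws decides which case occurs. For sums of $n\ge2$ real risks, the best rate valid at all stable models is $1/(n-1)$.

## 1 Introduction

The distributions entering a value-at-risk (VaR) constraint are rarely known exactly, so one would like to bound the change of VaR by the change of the distribution. It is classical that VaR is weakly continuous where the quantile is unique (see [4], and [2] for Lambda-quantiles). Growth conditions yield quantitative estimates in which one distribution is held fixed [8, 9]. Hölder estimates in which both distributions vary are available, in Wasserstein metrics, for risk measures that average quantiles against a suitable density [6]. For VaR itself, Henrion [8, Theorem 3.1] proved that no such estimate holds near any continuous distribution, for any metric weaker than total variation.

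That theorem treats the risk as a single random variable whose law may be changed at will. Often, however, the risk is a function $f(X_1,\dots,X_n)$ of independent factors, and only the laws of the factors are uncertain. The perturbations used in [8] are then in general unavailable. We ask for which models the failure of Hölder continuity persists under this much smaller class of perturbations, and what holds for the others.

Our first result answers both questions for total variation, for every $n$, every locally Lipschitz $f$ and arbitrary factor laws. We attach a number $r\ge0$ to each model. If $r=0$, then VaR has discontinuities in every neighbourhood of the model, which excludes every modulus of continuity. If $r>0$, then VaR is locally Hölder continuous, with a rate depending only on the dimensions of the factors. The case $n=1$ contains the theorem of [8]. Although all admissible models have independent factors, $r$ is defined through dependent ones, by a partial form of joint mixability [14].

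The second result concerns sums of $n\ge2$ real risks, for which the rate is $1/(n-1)$. When $n\ge3$, the estimate always improves from $O(\varepsilon^{1/(n-1)})$ to $o(\varepsilon^{1/(n-1)})$. Nevertheless the exponent cannot be raised. The example showing this is built from Behrend's progression-free sets.

Earlier work on the robustness of aggregated risks, such as [5], fixes the marginals and varies the dependence. We know of no previous characterization or optimal rate for the opposite situation studied here.

## 2 The dichotomy between Hölder continuity and jumps

Fix $p\in(0,1)$, dimensions $1\le d_1\le\dots\le d_n$ and a locally Lipschitz function $f:\mathbb R^{d_1}\times\dots\times\mathbb R^{d_n}\to\mathbb R$. A *model* is a tuple $\mu=(\mu_1,\dots,\mu_n)$ of Borel probability measures on these spaces. With $P_\mu=\mu_1\otimes\dots\otimes\mu_n$, its distribution function and its value-at-risk are
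$$F_\mu(t)=P_\mu(f\le t),\qquad V(\mu)=\inf\{t: F_\mu(t)\ge p\}.$$
Unless stated otherwise, models carry the metric
$$\rho(\mu,\nu)=\sum_i\rho(\mu_i,\nu_i),\qquad \rho(\mu_i,\nu_i)=\sup_B|\mu_i(B)-\nu_i(B)|.$$
Note that $\|F_\mu-F_\nu\|_\infty\le\rho(\mu,\nu)$. As in [8], $V$ is *locally Hölder continuous of rate $\kappa$* at $\mu$ if $|V(\nu)-V(\nu')|\le L\rho(\nu,\nu')^\kappa$ for some $L$ and all $\nu,\nu'$ near $\mu$. A metric is *weaker* than $\rho$ if it is bounded by a multiple of $\rho$. We write $\mathcal A(\mu)$ for the set of models $\nu$ with $\nu_i\ll\mu_i$ for all $i$.

A *coupling* of $\mu$ is a probability measure with marginals $\mu_1,\dots,\mu_n$. Define
$$m_\mu(t)=\sup\{\pi(f=t):\pi\text{ a coupling of }\mu\},\qquad r(\mu)=\inf_{t\in\mathbb R}\max\{m_\mu(t),\,|F_\mu(t)-p|\}.$$
Thus $r(\mu)>0$ means that every $t$ whose level $F_\mu(t)$ is close to $p$ can be made an atom of uniformly positive mass by a suitable choice of dependence.

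We use three standard facts.

* **(C1)** A nonnegative measure $\pi$ with marginals $\pi_i\le\mu_i$ is dominated by a coupling. Indeed, add a suitable multiple of $\bigotimes_i(\mu_i-\pi_i)$.
* **(C2)** If closed sets $S_k$ decrease to $S$ and the $\pi_k$ are couplings of $\mu$, then some coupling satisfies $\pi(S)\ge\limsup\pi_k(S_k)$. This follows from weak compactness.
* **(C3)** $|m_\mu(t)-m_\nu(t)|\le\rho(\mu,\nu)$. Indeed, a coordinate of law $\mu_i$ can be given law $\nu_i$ by changing it with probability $\rho(\mu_i,\nu_i)$.

In particular, $|r(\mu)-r(\nu)|\le\rho(\mu,\nu)$.

The first lemma opens a gap in the range of $f$. It is a form of Kellerer's duality [10] (see also [3, Lemma A.1]), and we include a short proof.

**Lemma 2.1** *For $t\in\mathbb R$ and $\eta>0$ there are compact sets $K_i$ such that $f\neq t$ on $K_1\times\dots\times K_n$ and $\sum_i\mu_i(K_i^c)\le n\,m_\mu(t)+\eta$.*

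**Proof.** Choose compact cubes $C_i$ with $\sum_i\mu_i(C_i^c)\le\eta/3$, and partition each into finitely many Borel cells of diameter at most $1/k$. Call a product of $n$ cells an *edge* if it meets $\{f=t\}$. Let $v_k$ be the maximal total weight of nonnegative edge weights such that the edges using any cell $Q\subset C_i$ have total weight at most $\mu_i(Q)$.

Spread each optimal weight over its edge in proportion to $P_\mu$. By (C1), some coupling gives mass at least $v_k$ to $\{|f-t|\le\Lambda/k\}$, where $\Lambda$ is independent of $k$. By (C2), $\limsup v_k\le m_\mu(t)$. Fix $k$ with $nv_k\le n\,m_\mu(t)+\eta/3$.

Linear programming duality provides numbers $y_{i,Q}\ge0$ whose sum along every edge is at least $1$, with $\sum_{i,Q}y_{i,Q}\mu_i(Q)=v_k$. Delete the cells with $y_{i,Q}\ge1/n$. They have total mass at most $nv_k$, and every edge uses one of them. Finally, pass to compact subsets of the remaining sets, losing total mass at most $\eta/3$. ∎

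The second lemma moves a gap to the exact level $p$. Its proof uses the noise operator of product spaces (see [13]).

**Lemma 2.2** *For each $\theta\in(0,1)$ there is $\eta>0$ with the following property. Suppose that the $\nu_i$ have compact supports, that $f\ne t$ on the product $C$ of these supports, and that $|F_\nu(t)-p|<\eta$. Then the restriction of $V$ to $\mathcal A(\nu)$ is discontinuous at some $\sigma\in\mathcal A(\nu)$ with $\rho(\nu,\sigma)\le n\theta$.*

**Proof.** The indicator $\chi$ of $\{f\le t\}$ is continuous on $C$. Put $a=F_\nu(t)$, which lies in $(0,1)$ if $\eta$ is small. Forming mixtures componentwise, define
$$g(x)=F_{(1-\theta)\nu+\theta\delta_x}(t)-a\qquad(x\in C).$$
Then $g=T_1\cdots T_n(\chi-a)$, where $T_i=(1-\theta)E_i+\theta\,\mathrm{Id}$ and $E_i$ integrates the $i$-th variable against $\nu_i$. Since $E_i$ is an orthogonal projection in $L^2(P_\nu)$, we have $\|T_i\varphi\|_2\ge\theta\|\varphi\|_2$ for all $\varphi$. Together with $|g|\le1$, this gives
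$$\int g\,dP_\nu=0,\qquad\int|g|\,dP_\nu\ge\int g^2\,dP_\nu\ge\theta^{2n}a(1-a).$$
Hence both $g$ and $-g$ take a value of at least $\frac12\theta^{2n}a(1-a)$ on $C$. At such points, replace $\delta_{x_i}$ by $\nu_i$ conditioned on a small ball around $x_i$. By continuity of $\chi$, we obtain $\lambda^\pm\in\mathcal A(\nu)$ with
$$\pm\big(F_{(1-\theta)\nu+\theta\lambda^\pm}(t)-a\big)\ge\tfrac13\theta^{2n}a(1-a).\tag{1}$$

If $\eta$ is small in terms of $\theta,n,p$, the right-hand side exceeds $|a-p|$. The intermediate value theorem then gives $\theta'\in[0,\theta]$ and a sign such that $\sigma=(1-\theta')\nu+\theta'\lambda^\pm$ satisfies $F_\sigma(t)=p$. With $\gamma=\min_C|f-t|>0$, it follows that $V(\sigma)\le t-\gamma$.

The model $\sigma$ has the same supports as $\nu$. Applying (1) to $\sigma$ with arbitrarily small mixing parameters, we find $\sigma'\in\mathcal A(\nu)$ arbitrarily close to $\sigma$ with $F_{\sigma'}(t)<p$. These satisfy $V(\sigma')>t$. ∎

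**Theorem 2.3** *Let $\mu$ be any model, and put $s=d_1+\dots+d_{n-1}$.*

1. *If $r(\mu)=0$, every neighbourhood of $\mu$ contains a point of discontinuity of $V$, and even of its restriction to $\mathcal A(\mu)$. The same holds for every metric weaker than $\rho$.*
2. *If $r(\mu)>0$ and $n=1$, then $V$ is constant near $\mu$. If $r(\mu)>0$ and $n\ge2$, there are $L,\delta>0$ such that all $\nu,\nu'$ at distance less than $\delta$ from $\mu$ satisfy*
$$|V(\nu)-V(\nu')|\le L\|F_\nu-F_{\nu'}\|_\infty^{1/s}\le L\rho(\nu,\nu')^{1/s}.$$

*Consequently, with respect to $\rho$, continuity of $V$ on a neighbourhood of $\mu$, local Hölder continuity at $\mu$, and $r(\mu)>0$ are equivalent.*

**Proof.** Suppose that $r(\mu)=0$, and choose $t_k$ with $m_\mu(t_k)\to0$ and $F_\mu(t_k)\to p$. Condition the $\mu_i$ on the sets given by Lemma 2.1 for $t=t_k$ and $\eta=1/k$. For large $k$, this defines compactly supported models $\nu^k\in\mathcal A(\mu)$ with $f\ne t_k$ on the product of their supports. Moreover, $\nu^k\to\mu$ and $F_{\nu^k}(t_k)\to p$. For each $\theta$, Lemma 2.2 therefore applies to $\nu^k$ when $k$ is large. This proves the first assertion for $\rho$. It passes to weaker metrics because convergent sequences remain convergent.

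Now let $r=r(\mu)>0$, and put
$$c=\frac r4\Big(\frac r{8n}\Big)^{n-1},\qquad\delta=\min\{r/32,\;c/2\}.$$
Choose $C_i=[-R,R]^{d_i}$ with $\sum_i\mu_i(C_i^c)\le r/16$. Let $\Lambda>0$ be a Lipschitz constant of $f$ on $\prod_iC_i$ for the maximum norm.

Take $\nu,\nu'$ at distance less than $\delta$ from $\mu$, with $a=V(\nu)<b=V(\nu')$. Put $\varepsilon=\|F_\nu-F_{\nu'}\|_\infty<2\delta$. On $[a,b)$ we have $F_{\nu'}<p\le F_\nu$, and hence $p\le F_\nu<p+\varepsilon$. It follows that
$$P_\nu(a<f<b)\le\varepsilon.\tag{2}$$
Let $t=(a+b)/2$. Since $r(\nu)>r/2$ and $|F_\nu(t)-p|<r/2$, some coupling $\pi$ of $\nu$ satisfies $\pi(f=t)\ge r/2$.

Put $k=\lfloor4R\Lambda/(b-a)\rfloor+1$, and partition $C_i$ into $k^{d_i}$ cubes of side $2R/k$. Call such a cell $Q$ *heavy* if $\nu_i(Q)\ge rk^{-d_i}/(8n)$. Summed over $i$, the other cells have mass at most $r/8$, and so do the complements of the $C_i$. Therefore the set
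$$G=\{x: f(x)=t\text{ and every }x_i\text{ lies in a heavy cell}\}$$
has $\pi(G)\ge r/4$.

The cells $Q\subset C_n$ that meet the $n$-th projection of $G$ thus have total $\nu_n$-mass at least $r/4$. For each of them, select $x\in G$ with $x_n\in Q$, and take the product of cells containing $x$. These products are disjoint, and the one belonging to $Q$ has $P_\nu$-mass at least $\nu_n(Q)(r/(8n))^{n-1}k^{-s}$. On all of them, $|f-t|\le2R\Lambda/k<(b-a)/2$. By (2),
$$\varepsilon\ge ck^{-s}.\tag{3}$$

Since $\varepsilon<c$, this is impossible for $n=1$, where $s=0$. For $n\ge2$ it forces $k\ge2$, whence
$$b-a\le\frac{4R\Lambda}{k-1}\le\frac{8R\Lambda}k\le8R\Lambda\,(\varepsilon/c)^{1/s}.\tag{4}$$
This completes the proof. ∎

Call $\mu$ *pinned* if $F_\mu(q-)<p<F_\mu(q)$ at $q=V(\mu)$. Pinned models have $r(\mu)>0$, and $V$ is constant near them. For all other models, $F_\mu(t)\to p$ as $t\to q$ from at least one side.

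**Corollary 2.4**

1. *Let $n=1$. If $\mu$ is not pinned, discontinuities of $V$ occur in every neighbourhood of $\mu$, for every metric weaker than total variation.*
2. *Let $n$ be arbitrary and $F_\mu$ continuous. If the factor laws carry the Kolmogorov or the Prokhorov metric, discontinuities of $V$ occur in every neighbourhood of $\mu$.*

**Proof.** For $n=1$, the number $m_\mu(t)=\mu_1(f=t)$ vanishes for all but countably many $t$. Hence $r(\mu)=0$ unless $\mu$ is pinned.

For the second assertion, empirical measures provide finitely supported models $\nu^k$ converging to $\mu$ both weakly and in the stated metrics. As $F_\mu$ is continuous, $F_{\nu^k}\to F_\mu$ uniformly. Choose $t_k\to V(\mu)$ outside the finite set of values that $f$ takes under $\nu^k$. Now apply Lemma 2.2, noting that both metrics are weaker than $\rho$. ∎

With $f(x)=x$, the first assertion contains [8, Theorem 3.1] and identifies all exceptional distributions. For a continuous law on the line, the discontinuities can already be seen in the flat distribution functions constructed in [8]. The second assertion explains why the positive result needs total variation neighbourhoods.

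**Example 2.5** For every $n\ge2$ and all dimensions, the rate $1/s$ is optimal for a suitable $f$. Let $\mu_i$ be uniform on $[-3,3]^{d_i}$ for $i<n$. Let $\mu_n$ be the mixture of the uniform laws on $[-2,-1]^{d_n}$ and $[1,2]^{d_n}$ with weights $p$ and $1-p$. Write $\Pi_i$ for the projection onto the first $d_i$ coordinates, and set
$$f(x)=\varphi(x_n)\max_{i<n}\|x_i-\Pi_ix_n\|_\infty,$$
where $\varphi$ is Lipschitz and equals $-1$ and $1$ on the two cubes, respectively. For $0\le t\le1$,
$$F_\mu(-t)=p-p(t/3)^s,\qquad F_\mu(t)=p+(1-p)(t/3)^s.$$
For $|t|\le1$, take $x_n$ uniform on the cube corresponding to the sign of $t$, and put $x_i=\Pi_ix_n+(t,\dots,t)$. By (C1), this gives $m_\mu(t)\ge\min\{p,1-p,6^{-d_n}\}$. Thus $r(\mu)>0$. Replacing the weights of $\mu_n$ by $p-\varepsilon$ and $1-p+\varepsilon$, for small $\varepsilon>0$, moves $V$ from $0$ to $3(\varepsilon/(1-p+\varepsilon))^{1/s}$.

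## 3 Sums of independent risks

From now on, $n\ge2$, all $d_i=1$ and $f(x)=x_1+\dots+x_n$. This covers a fixed portfolio of independent assets, since the weights can be absorbed into the laws. The rate in Theorem 2.3 is now $1/(n-1)$.

Regularity of the aggregate distribution does not ensure stability. For independent fair bits $\epsilon_j$, put
$$X_i=\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ n)}\epsilon_j2^{-j}.$$
The sum is uniform on $[0,1]$. Under any coupling, however, a non-dyadic value $t$ of the sum determines all the bits, so $m_\mu(t)=0$. Hence $r(\mu)=0$ for every $n$ and $p$.

For two risks, and for risks with densities, the criterion can be made explicit. Let $g_i$ be the density of the absolutely continuous part of $\mu_i$, and put
$$\Gamma(t)=(g_1*\dots*g_n)(t)\in[0,\infty].$$
This integral is defined for every $t$ and does not depend on the versions of the $g_i$.

**Proposition 3.1** *Let $q=V(\mu)$.*

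1. *If $\Gamma(q)>0$, then $V$ is locally Lipschitz continuous at $\mu$.*
2. *Suppose that $\mu$ is not pinned, and that $n=2$ or all $\mu_i$ are absolutely continuous. If $\Gamma(q)=0$, then $r(\mu)=0$.*
3. *If $n\ge3$ and $r(\mu)>0$, there is a function $\omega$, with $\omega(\varepsilon)=o(\varepsilon^{1/(n-1)})$ as $\varepsilon\to0$, such that $|V(\nu)-V(\nu')|\le\omega(\|F_\nu-F_{\nu'}\|_\infty)$ for all $\nu,\nu'$ near $\mu$.*

**Proof.** Assume first that $\Gamma(q)>0$, and put $\bar g_i=\min\{g_i,1\}$. The function $\bar g_1*\dots*\bar g_n$ is continuous and positive at $q$. It is therefore at least some $2c_0>0$ on an interval $I=[q-\gamma,q+\gamma]$.

Given $\nu$, let $g_i'$ be the densities of its absolutely continuous parts, and put $\psi_i=\min\{\bar g_i,g_i'\}$. Then $\|\bar g_i-\psi_i\|_1\le\rho(\mu_i,\nu_i)$. Exchanging one factor at a time gives
$$\|\bar g_1*\dots*\bar g_n-\psi_1*\dots*\psi_n\|_\infty\le\rho(\mu,\nu).$$
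So, for $\nu$ near $\mu$, the law of the sum dominates $c_0$ times Lebesgue measure on $I$. Also $V(\nu)\in I$ for $\nu$ near $\mu$, because $F_\mu(q-\gamma)<p<F_\mu(q+\gamma)$. Inequality (2), which holds for any two models, now yields
$$c_0|V(\nu)-V(\nu')|\le\|F_\nu-F_{\nu'}\|_\infty.$$
This proves the first assertion, and also the third when $\Gamma(q)>0$.

Assume next that $\Gamma(q)=0$. Let $D_i$ be the set of Lebesgue density points of $\{g_i>0\}$. We claim that $q\notin D_1+\dots+D_n$. Otherwise, write $q=\sum_ix_i$ with $x_i\in D_i$, take $(y_1,\dots,y_{n-1})$ uniform on $[-h,h]^{n-1}$, and put $y_n=-\sum_{i<n}y_i$. Each $y_i$ has density at most $1/(2h)$ and satisfies $|y_i|\le nh$. Thus $\prod_ig_i(x_i+y_i)>0$ with probability tending to one as $h\to0$, contradicting $\Gamma(q)=0$.

Given $\eta>0$, choose compact sets $K_i\subset D_i$ and compact Lebesgue null sets $N_i$ such that
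$$\sum_i\mu_i\big((K_i\cup N_i)^c\big)\le\eta.$$
Take $N_i=\emptyset$ if $\mu_i$ is absolutely continuous. Some open interval $J\ni q$ is disjoint from $K_1+\dots+K_n$.

If all $N_i$ are empty, then $m_\mu\le\eta$ on $J$. If $n=2$, Fubini's theorem gives $\mu_2(t-N_1)=\mu_1(t-N_2)=0$ for almost all $t$, so $m_\mu\le\eta$ almost everywhere on $J$. In both cases $r(\mu)\le\eta$ unless $\mu$ is pinned. This proves the second assertion.

For the third, take $\eta=r/32$ and return to the proof of Theorem 2.3. Decrease $\delta$ so that $a,b\in J$. As the $N_i$ are compact null sets, there are numbers $A_k\to\infty$ such that each $N_i$ meets at most $k/A_k$ of the $k$ cells of $C_i$. Remove from $G$ the points for which, for some $i$,

* $x_i\notin K_i\cup N_i$, or
* the cell of $x_i$ meets $N_i$ and has $\nu_i$-mass below $rA_k/(16nk)$.

Each of these two operations removes $\pi$-mass at most $r/16$. Since $t\in J$, every remaining point has a coordinate $x_i\in N_i$. For one fixed $i$, such points have mass at least $r/(8n)$.

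Repeat the selection of disjoint products of cells for these points, now projecting onto a coordinate other than $i$. In place of (3) we obtain $\varepsilon\ge c'A_kk^{1-n}$, where $c'>0$ depends only on $r$ and $n$. By (4),
$$b-a\le\frac{8R\Lambda}{k}\le8R\Lambda\Big(\frac{\varepsilon}{c'A_k}\Big)^{1/(n-1)}.$$
By (3), $k\ge(c/\varepsilon)^{1/(n-1)}$. Hence $A_k\to\infty$ uniformly as $\varepsilon\to0$. ∎

## 4 The optimality of the Hölder rate for sums

Proposition 3.1 might suggest that sums admit a better exponent than $1/(n-1)$ when $n\ge3$. We show that they do not. For this we need laws whose sum can be concentrated at every point of an interval by some coupling, while their independent sum almost avoids certain small subintervals.

We begin in a finite abelian group $G$, where $m_\alpha(t)$ is defined as before, using the sum in $G$. An *$n$-coloured sum-free set* of size $M$ (see [11]) is an array $(a_i^v)_{i\le n,\,v\le M}$ in $G$ such that
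$$a_1^{v_1}+\dots+a_n^{v_n}=0\iff v_1=\dots=v_n.$$
For each $i$, the elements $a_i^v$ are distinct. The *associated model* $\alpha$ consists of the uniform laws on these $n$ sets. It satisfies $m_\alpha(0)=1$, whereas its independent sum vanishes with probability $M^{1-n}$.

Behrend's sphere construction [1] gives large arrays of this kind. What we have to add is a good coupling for every nonzero $t$.

**Lemma 4.1** *Let $n\ge3$, $K\ge3n+3$ and $\eta>0$. For all sufficiently large primes $\ell$, the group $\mathbb F_\ell^K$ contains an $n$-coloured sum-free set of size at least $\ell^{K-2n}$ whose associated model satisfies $m_\alpha(t)\ge1-\eta$ for all $t$.*

**Proof.** *Two estimates.* Let $U$ be the uniform law on $G$. For a model $\beta$ on $G$, let $\beta^{(i)}$ be the convolution of all components except the $i$-th, and put $\Delta(\beta)=\sum_i\rho(\beta^{(i)},U)$. We claim that
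$$\frac1{|G|}\sum_t\big(1-m_\beta(t)\big)\le2\Delta(\beta).\tag{5}$$
Let $Y_i\sim\beta_i$ be independent, with sum $S$. The law of $(Y_i,S)$ is within $\rho(\beta^{(i)},U)$ of $\beta_i\otimes U$, and the law of $S$ is within the same distance of $U$. Let $\beta_{i,t}$ be the law of $Y_i$ given $S=t$. If $P(S=t)=0$, use the marginals of any joint law with sum $t$. By the triangle inequality, the average of $\rho(\beta_{i,t},\beta_i)$ over $t$ is at most $2\rho(\beta^{(i)},U)$. The laws $\beta_{i,t}$ have a coupling with sum identically $t$, so (C3) gives (5).

Next, let $G$ be a field with $Q$ elements. Let $A,B$ be independent and uniform on sets of size $M$, and let $u,u'$ be independent and uniform on $G\setminus\{0\}$. For fixed $u,u'$, write $\lambda_{u,u'}$ for the law of $uA+u'B$. The collision argument familiar from universal hashing gives
$$\mathbb E\sum_x\lambda_{u,u'}(x)^2\le M^{-2}+(Q-1)^{-1}.$$
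Indeed, $ux+u'y=0$ has probability at most $1/(Q-1)$ unless $x=y=0$. Since $2\rho(\lambda,U)\le(Q\sum_x\lambda(x)^2-1)^{1/2}$ and $M\le Q$, we obtain
$$\mathbb E\,\rho(\lambda_{u,u'},U)\le\sqrt Q/M.\tag{6}$$

*The initial array.* Put $k=K-2(n-1)\ge n+5$ and $H=\lfloor\ell/n\rfloor$. Some sphere centred at the origin contains at least $H^{k-2}/k$ points of $\{0,\dots,H-1\}^k$. For large $\ell$, this number is at least $\ell^{k-3}$. To each such point $x$, assign the tuple $(x,\dots,x,-(n-1)x)$ in $\mathbb F_\ell^k$.

A congruence $x_1+\dots+x_{n-1}\equiv(n-1)x_n$ among these points is an equality of integer vectors. By strict convexity of the ball, it forces $x_1=\dots=x_n$. The array is therefore sum-free.

*A random extension.* Consider a sum-free array of size $M$, with model $\alpha$, in a finite-dimensional space $G$ over $\mathbb F_\ell$. Identify $G$ with a field, and assume that
$$\sqrt{|G|}/M\le1/\ell.\tag{7}$$
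For each $j\in\mathbb F_\ell$, choose $u_j$ uniformly in $G\setminus\{0\}$ and $b_j=(b_{1j},\dots,b_{nj})$ uniformly among the tuples with sum zero. All choices are independent. Let $e_1,\dots,e_{n-1}$ be the standard basis of $\mathbb F_\ell^{n-1}$, and put $e_n=-\sum_{i<n}e_i$. Define
$$\tilde a_i^{\,j,v}=(u_ja_i^v+b_{ij},\;je_i)\in G\times\mathbb F_\ell^{n-1}.$$
Because $\sum_ij_ie_i=(j_1-j_n,\dots,j_{n-1}-j_n)$, this is a sum-free array of size $\ell M$. Denote its model by $\tilde\alpha$.

For $\mathbf j=(j_1,\dots,j_n)$, let $\alpha[\mathbf j]$ be the model on $G$ whose $i$-th component is the image of $\alpha_i$ under $x\mapsto u_{j_i}x+b_{ij_i}$. If the labels $j_l$, $l\ne i$, are not all equal, then (6) and (7) give
$$\mathbb E\,\rho(\alpha[\mathbf j]^{(i)},U)\le1/\ell,\tag{8}$$
since translations and further convolutions do not increase the distance to $U$. If these labels are all equal, the distance is $\rho(\alpha^{(i)},U)$. Thus, for every $\mathbf j$,
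$$\mathbb E\,\Delta(\alpha[\mathbf j])\le\Delta(\alpha)+n/\ell.\tag{9}$$

*First application.* The initial array satisfies (7), because $k\ge8$. Any $n-1$ of the vectors $e_i$ form a basis. Hence the distance of $\tilde\alpha^{(i)}$ from the uniform law is the average of $\rho(\alpha[\mathbf j]^{(i)},U)$ over $(j_l)_{l\neq i}$. These labels all coincide with probability $\ell^{2-n}\le1/\ell$. By (8), $\mathbb E\,\Delta(\tilde\alpha)\le2n/\ell$.

Fix an outcome satisfying this bound, and from now on call its group $G$ and its model $\alpha$. Then $|G|=\ell^{k+n-1}$, $M\ge\ell^{k-2}$ and $\Delta(\alpha)\le2n/\ell$. Since $k\ge n+5$, condition (7) holds again.

*Second application.* Extending once more gives an array in $\mathbb F_\ell^K$ of size at least $\ell^{k-1}\ge\ell^{K-2n}$. Fix a nonzero target $(z,\tau)\in G\times\mathbb F_\ell^{n-1}$. Put $\tau_n=0$ and $j+\tau=(j+\tau_1,\dots,j+\tau_n)$. Mixing couplings over a uniform $j\in\mathbb F_\ell$ shows that
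$$1-m_{\tilde\alpha}(z,\tau)\le D:=\frac1\ell\sum_j\big(1-m_{\alpha[j+\tau]}(z)\big).$$

If $\tau=0$, then $m_{\alpha[j+\tau]}(z)=m_\alpha(z/u_j)$, and $z/u_j$ is uniform on $G\setminus\{0\}$. By (5), $\mathbb ED\le4\Delta(\alpha)\le8n/\ell$.

If $\tau\ne0$, the indices $i$ with $\tau_i=0$ form a nonempty proper subset of $\{1,\dots,n\}$. Consequently, $\sum_ib_{i,j+\tau_i}$ is uniform on $G$ and independent of the multipliers. By (5) and (9), $\mathbb ED\le6n/\ell$.

Changing one of the $\ell$ independent pairs $(u_j,b_j)$ affects at most $n$ terms of $D$, and so changes $D$ by at most $n/\ell$. McDiarmid's inequality [12] states that a function of $\ell$ independent variables with such differences bounded by $c$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/(\ell c^2))$. For $\ell\ge16n/\eta$, it gives
$$P(D>\eta)\le\exp\big(-\eta^2\ell/(2n^2)\big).$$
There are fewer than $\ell^K$ nonzero targets. For large $\ell$, one outcome therefore works for all of them. At the target zero, $m_{\tilde\alpha}=1$. ∎

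To pass to the integers, we insert extra digits that control the carries.

**Lemma 4.2** *Let $n\ge3$ and $\eta,\gamma\in(0,1]$. There are arbitrarily large integers $N$, each with an element $w\in\{0,\dots,N-1\}$ and laws $\beta_1,\dots,\beta_n$ on this set whose atoms have mass at most $1/2$, such that:*

1. *$m_\beta(t)\ge1-\eta$ for every $t$ in the group $\mathbb Z/N\mathbb Z$;*
2. *for independent $Y_i\sim\beta_i$,*
$$P\Big(\sum_iY_i+c\equiv w\ (\mathrm{mod}\ N)\ \text{ for some }c\in\{0,\dots,n-1\}\Big)\le N^{1-n+\gamma}.$$

**Proof.** Fix an integer $K\ge3n+3$ with $K\gamma>2n(n-1)$, and then an integer $B\ge8nK/\eta$. For a large prime $\ell$, take the model $\alpha$ of Lemma 4.1 with error $\eta/2$. Identify $\mathbb F_\ell$ with $\{0,\dots,\ell-1\}$. Put $N=(B\ell)^K$ and, for integer vectors $\xi,a$,
$$[\xi,a]=\sum_{j=0}^{K-1}(\xi_j+Ba_j)(B\ell)^j.$$
Let $\beta_i$ be the law of $[\xi,a]$, where $a\sim\alpha_i$ is independent of $\xi$. Here $\xi$ is uniform on $\{0,\dots,B-n\}^K$ for $i\in\{1,n\}$, and $\xi=0$ otherwise. All atoms have mass at most $\ell^{2n-K}\le1/2$. Put $w=[(B-1,\dots,B-1),0]$.

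For the second assertion, add $Y_1,\dots,Y_n$ and $c$ in the mixed radix $B,\ell,B,\ell,\dots$. Every carry is at most $n-1$. At a position of base $B$, the total is at most $2(B-n)+n-1<2B-1$. If the resulting digit is $B-1$, no carry leaves this position. Therefore the result can be congruent to $w$ only if the $n$ vectors $a$ sum to zero in $\mathbb F_\ell^K$. This has probability at most $\ell^{(1-n)(K-2n)}$, which is at most $N^{1-n+\gamma}$ for large $\ell$.

For the first assertion, let $t=[\zeta,z]$ be the digit expansion of $t$. Take $\xi$ uniform on $\{0,\dots,B-1\}^K$, and let $\xi'_j$ be the residue of $\zeta_j-\xi_j$ modulo $B$. Then $\xi'$ is uniform as well, and
$$\xi+\xi'=\zeta+By,\qquad y_j=\mathbf 1\{\xi'_j>\zeta_j\}.$$
Given $(\xi,\xi')$, draw $(a_1,\dots,a_n)$ from a coupling of $\alpha$ that depends only on $y$ and satisfies $\sum_ia_i+y\equiv z\pmod\ell$ with probability at least $1-\eta/2$. Each single $a_i$ is independent of $(\xi,\xi')$. Define
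$$c_j=\Big\lfloor\frac{\sum_ia_{ij}+y_j}{\ell}\Big\rfloor\in\{0,\dots,n-1\},\qquad c^-=(0,c_0,\dots,c_{K-2}),$$
$$W_1=[\xi,a_1],\qquad W_i=[0,a_i]\quad(1<i<n),\qquad W_n=[\xi'-c^-,a_n].$$
Whenever $\sum_ia_i+y\equiv z\pmod\ell$, we have
$$\sum_iW_i=[\zeta-c^-,\,z+\ell c]=t+c_{K-1}N.$$

It remains to compare the marginals, reduced modulo $N$, with $\beta$. Conditionally on $(y,a_1,\dots,a_n)$, the vector $c^-$ is fixed and the $\xi'_j$ are independent and uniform on integer intervals $J_j$. Each $J_j$ is one of at most two intervals, and an interval $J$ occurs with probability $|J|/B$. A shift by at most $n$ changes the uniform law on $J$ by at most $n/|J|$. The laws of $(\xi'-c^-,a_n)$ and $(\xi',a_n)$ are thus at distance at most
$$\sum_j\mathbb E\,\frac n{|J_j|}\le\frac{2nK}B.$$
Restricting the digits to $\{0,\dots,B-n\}$ costs at most $nK/B$ for each of the indices $1$ and $n$. By (C3), $m_\beta(t)\ge1-\eta/2-4nK/B\ge1-\eta$. ∎

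**Theorem 4.3** *Let $n\ge3$, $p\in(0,1)$ and $f(x)=x_1+\dots+x_n$. There are models $\mu$ and $\mu^k\to\mu$, all consisting of continuous, compactly supported laws, such that $r(\mu)>0$ and*
$$\frac{|V(\mu^k)-V(\mu)|}{\rho(\mu^k,\mu)^\kappa}\to\infty\qquad\text{for every }\kappa>\frac1{n-1}.$$
*Thus $V$ is locally Hölder continuous of rate $1/(n-1)$ at $\mu$, and no larger rate holds, even if one of the two arguments is fixed at $\mu$.*

**Proof.** For $k\ge1$, apply Lemma 4.2 with $\eta=2^{-k-1}$ and $\gamma=1/k$. Denote the resulting data by $N_k,w_k,\beta^k$, and arrange that $N_k\ge\max\{2,(N_1\cdots N_{k-1})^k\}$. Put
$$h_k=(N_1\cdots N_k)^{-1}\ge N_k^{-1-1/k},\qquad\varepsilon_k=N_k^{1-n+1/k},\qquad t_*=\sum_kw_kh_k\in[0,1].$$
With independent digits $Y_{ik}\sim\beta_i^k$, let $\lambda_i$ be the law of $X_i=\sum_kY_{ik}h_k\in[0,1]$. These laws are continuous, since the digit laws have atoms of mass at most $1/2$.

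We first show that for every real $t$, some coupling $\pi$ of $\lambda$ satisfies
$$\pi\Big(\sum_ix_i\in t+\mathbb Z\Big)\ge\frac12.\tag{10}$$
Expand the fractional part of $t$ in the radices $N_1,N_2,\dots$. Fix $k$, and couple the digits in the order $k,k-1,\dots,1$. At each position, use Lemma 4.2 with target equal to the digit of $t$ minus the incoming carry. Choose all digits beyond position $k$ independently.

Conditionally on the positions already treated, each digit has its prescribed law. The result is therefore a coupling of $\lambda$. With probability at least $1/2$ all $k$ targets are met, and the sum is then within $nh_k$ of $t+\mathbb Z$. Now (C2) gives (10).

Next we adjust the probability level. Put $\theta=\min\{p,1-p\}/2$. Let $Z$ be an integer random variable, independent of the $X_i$, with mass $\theta/(n+4)$ at each of $-n-1,\dots,2$, mass $\theta_-$ at $-n-3$, and mass $\theta_+=1-\theta-\theta_-$ at $3$. Let $\mu$ be the model of $(X_1+Z,X_2,\dots,X_n)$. On $[-1,2]$ we have
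$$F_\mu=\theta_-+\theta\Phi,$$
where $\Phi$ is a continuous distribution function that does not depend on $\theta_\pm$. Choose $\theta_-=p-\theta\Phi(t_*)$. Then $\theta_\pm>0$ and $F_\mu(t_*)=p$.

For $t\in[-1,2]$, restrict the coupling in (10) to the indicated event, and add the integer $t-\sum_ix_i\in\{-n-1,\dots,2\}$ to the first coordinate. After multiplication by $\theta/(n+4)$, the resulting measure has marginals dominated by the $\mu_i$. By (C1),
$$m_\mu(t)\ge\frac{\theta}{2(n+4)}\qquad(-1\le t\le2).$$
In particular, $[-1,2]$ is contained in the sum of the supports of the $\mu_i$. So $F_\mu$ is strictly increasing on this interval. It follows that $V(\mu)=t_*$ and $F_\mu(-1)<p<F_\mu(2)$, and hence that $r(\mu)>0$.

Finally, put $t_k=\sum_{j\le k}w_jh_j$ and $I_k=[t_k,t_k+h_k]$, so that $t_*\in I_k\subset[0,1]$. Modulo $N_k$, the number $(Z+\sum_iX_i)/h_k$ equals $\sum_iY_{ik}+T$, where $T\in[0,n]$ comes from the later digits. If $Z+\sum_iX_i$ lies in the interior of $I_k$, then $T$ is not an integer and
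$$\sum_iY_{ik}+\lfloor T\rfloor\equiv w_k\pmod{N_k}.$$
By Lemma 4.2, this event has probability at most $\varepsilon_k$. As $F_\mu$ is continuous, $|F_\mu-p|\le\varepsilon_k$ on $I_k$.

For large $k$, we may move mass $2\varepsilon_k$ between the two outer atoms of $Z$, in either direction. This gives two models within distance $2\varepsilon_k$ of $\mu$, whose distribution functions equal $F_\mu\pm2\varepsilon_k$ on $[-1,2]$. Their values-at-risk are at most $t_k$ and at least $t_k+h_k$, respectively. One of the two, which we call $\mu^k$, satisfies $|V(\mu^k)-t_*|\ge h_k/2$. Therefore
$$\frac{|V(\mu^k)-V(\mu)|}{\rho(\mu^k,\mu)^\kappa}\ge2^{-1-\kappa}N_k^{\kappa(n-1-1/k)-1-1/k},$$
and the right-hand side tends to infinity if $\kappa(n-1)>1$. ∎

We close with the interpretation for chance constraints. The number $V(\mu)$ is the solution of $\min\{t:P_\mu(f\le t)\ge p\}$. It was concluded in [8] that the stability estimates of [9] cannot in general allow both distributions to vary. For this elementary problem, Theorem 2.3 shows exactly when independence removes the obstruction in total variation, namely when $r(\mu)>0$. We have not treated solution sets of programs with further decision variables.
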